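# PREEMPTIVE SCHEDULING OF INDEPENDENT TASKS ON UNRELATED PROCESSORS IS AS HARD AS LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem of scheduling $n$ independent tasks preemptively on $m$ unrelated processors in minimum time is studied. Since 1978 it has been solved by a linear program, which differs from the usual relaxation of the nonpreemptive problem only in forbidding a task to run on two processors at once. It is shown that the problem has a strongly polynomial algorithm if and only if general linear programming has one. This remains true when the matrix of processing times has rank at most two. It also remains true for identical tasks on uniform processors, when each task is allowed on at most three of them. Further, for any fixed set of four rational processing times, bounded linear feasibility problems with integer data reduce in nearly linear time, with polynomial loss of accuracy, to sparsely described instances which use only these times. In contrast, a given deadline can be tested in strongly polynomial time if each task has at most three distinct processing times, infinity included.

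## 1. Introduction

Let $T_1,\dots,T_n$ be independent tasks and $P_1,\dots,P_m$ be unrelated processors. Processor $P_j$ alone would complete $T_i$ in time $\mu_{ij}\in(0,\infty]$, where $\mu_{ij}=\infty$ means that $T_i$ is not allowed on $P_j$. Every task is allowed somewhere. A task may be interrupted and resumed on any processor. At each moment a processor serves at most one task, and a task occupies at most one processor. We want a schedule of minimum length $C^*$. The *deadline problem* asks whether $C^*\le C$ for a given $C$.

McNaughton [13] solved the case of identical processors in linear time. Gonzalez and Sahni [7] solved the case of uniform processors, in which $(\mu_{ij})$ has rank one, in $O(n+m\log m)$ time. Gonzalez, Lawler and Sahni [6] gave a linear time algorithm for $m=2$. For the general case Lawler and Labetoulle [12] gave a linear program. We know of no strongly polynomial algorithm for it.

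If a task may run on several processors at once, we obtain the relaxed problem of Numata [14]. He mapped the tasks into a simplex, and showed that an optimum relaxed schedule is obtained by dividing the simplex at a single point. His purpose was to replace general linear programming by a direct search based on this structure. Special methods have indeed succeeded for the relaxed problem. For a fixed deadline it is a generalized flow problem, for which there are strongly polynomial algorithms [15,19] and fast algorithms of high accuracy [11]. It is natural to ask whether the same can be done for true preemptive schedules, at least when the images of the tasks are arranged simply.

Some other special linear programs are known to be as hard as the general one. Itai [10] showed this for two-commodity flow, and Ding, Kyng and Zhang [4] made the reduction nearly linear and stable under errors. De Loera and Onn [3] treated three-way transportation problems, and Průša and Werner [16] treated relaxations of several combinatorial problems. These reductions expand the coefficients in binary. Their targets have constraint matrices with small integer entries, and so are solved in strongly polynomial time by the method of Tardos [18]. Hence they do not bear on the existence of a strongly polynomial algorithm for linear programming, which is Smale's ninth problem [17].

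In this paper we show that preemptive scheduling contains that problem, even when the images of all tasks lie on one line segment. Section 2 recalls the linear program. Section 3 states five theorems: two constructions, the resulting equivalence, and a boundary between three and four distinct processing times. They are proved in section 4. Section 5 gives applications to running times and to parallel computation.

## 2. Preliminaries

Let $t_{ij}$ be the total time which $T_i$ spends on $P_j$, with $t_{ij}=0$ if $\mu_{ij}=\infty$. The program of Lawler and Labetoulle is

$$
(2.1)\qquad
\begin{cases}
\text{minimize} & C\\
\text{subject to} & \sum_j t_{ij}/\mu_{ij}=1 & i=1,\dots,n\\
& \sum_i t_{ij}\le C & j=1,\dots,m\\
& \sum_j t_{ij}\le C & i=1,\dots,n\\
& t_{ij}\ge 0 .
\end{cases}
$$

A nonnegative matrix $t$ which satisfies the first group of constraints is called a *time matrix*. Its *length* is its largest row or column sum. Every time matrix is realized by a schedule of the same length, which can be built in strongly polynomial time [12]. So we work with time matrices only.

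The relaxed problem omits the third group of constraints. Give dual weights $\xi_j$ to the second group and $q_i$ to the third. By complementary slackness, an optimum uses for $T_i$ only processors which minimize

$$(\xi_j+q_i)\,\mu_{ij}. \tag{2.2}$$

In [14] a task with finite processing times is mapped to the point of the unit simplex proportional to $(\mu_{i1},\dots,\mu_{im})$. When $q_i=0$, rule (2.2) divides the simplex into $m$ cones with apex proportional to $(1/\xi_1,\dots,1/\xi_m)$. When $q_i>0$ the apex moves with the task, and the task must run without pause. If such a task uses three processors at different rates, its three times can vary in only one direction. It then ties three processor loads together, and all our constructions use this fact.

An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and on rational input all its numbers have polynomial bit length [9]. In the *real model* of [17] the input is real and only the first condition is imposed.

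## 3. Definitions and Theorems

For a $k\times d$ matrix $B$ and a vector $b$, where $k,d\ge1$, put

$$Z=\{z\in[0,1]^d \mid Bz=b\},$$

and let $N$ be $k+d$ plus the number of nonzero entries of $B$. Every polytope is affinely isomorphic to such a set.

An instance is *collinear* if all processing times are finite and $\mu_{ij}=u_iv_j+u'_iv'_j$ with nonnegative factors. This is the rank two model of Bhaskara et al. [1]. The images of the tasks in the simplex then lie on a segment.

An instance is *subcubic uniform* if there are speeds $s_j\in[1/2,3/2]$ with $\mu_{ij}\in\{1/s_j,\infty\}$, and each row and each column has at most three finite entries. Thus all tasks have the same processing requirement.

**Theorem 1.** *From real $B$ and $b$ one can construct in strongly polynomial time a collinear instance with $n=m=O(kd^2)$ such that $C^*\ge1$, and $C^*=1$ if and only if $Z\ne\emptyset$. An explicit linear map takes the set of time matrices of length 1 onto $Z$.*

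**Theorem 2.** *From real $B$ and $b$ one can construct in strongly polynomial time, with $O(N)$ operations, a subcubic uniform instance with $n=m=O(N)$ and $C^*\ge1$ whose set of time matrices of length 1 is affinely isomorphic to $Z$. Each $z_v$ is a fixed positive multiple of one entry of the time matrix.*

**Theorem 3.** *If one of the following problems has a strongly polynomial algorithm, then all of them have one. The same holds in the real model.*

*(a) Linear programming.*

*(b) Finding a shortest preemptive schedule on unrelated processors.*

*(c) The deadline problem for collinear instances.*

*(d) The deadline problem for subcubic uniform instances.*

**Theorem 4.** *Fix $V=\{p_1<p_2<p_3<p_4\}$, where the values are positive rationals, except that $p_4$ may be $\infty$. Let $B$ and $b$ have integer entries of absolute value at most $U\ge1$. In time $N\,\mathrm{polylog}(NU)$ one can construct an instance with all $\mu_{ij}\in V$ and $n=m=O(N\log(NU))$, given by the list of its $O(n)$ entries other than $p_4$, with the following properties.*

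*(i) $C^*\ge p_2$, and $C^*=p_2$ if and only if $Z\neq\emptyset$.*

*(ii) From any time matrix of length at most $(1+\epsilon)p_2$ one obtains, with $O(n)$ operations, a point $z\in[0,1]^d$ with $\|Bz-b\|_\infty\le (NU)^{O(1)}\epsilon$.*

*The constants depend only on $V$.*

**Theorem 5.** *Suppose that each row of $(\mu_{ij})$ takes at most three distinct values, $\infty$ being counted as a value. Then the deadline problem reduces with $O(mn)$ operations to a linear program with at most two nonzero entries per column, and it is solvable in strongly polynomial time.*

Thus the classes in Theorem 3 lie next to solved ones. Rank one is solved in [7], and Theorem 5 covers tasks which are allowed on at most two processors.

## 4. Proofs

### 4.1 Proof of Theorem 1

We arrange the processors in layers. A vector of load changes is passed from the first layer to the last, and each inner even layer lets it through only if it satisfies one equation.

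Put $D=d+2$, $Y=2k+2$ and $K=24D$. Let $H$ be a matrix with columns $0,\dots,D$ and rows $0,\dots,k+1$. Rows $0$ and $k+1$ are zero. For $1\le r\le k$, row $r$ is $(0,B_{r1},\dots,B_{rd},-b_r,0)$, divided by a positive number so that its $\ell_1$-norm is at most 1. Define

$$
\omega_{r0}=2,\qquad \omega_{r,v+1}=\omega_{rv}-(-1)^vH_{rv},\qquad
\tau_{rv}=\frac{\omega_{rv}}{\omega_{rv}+\omega_{r,v+1}}\qquad(0\le v\le D). \tag{4.1}
$$

All $\omega_{rv}$ lie in $[1,3]$, and all $\tau_{rv}$ lie in $[1/4,3/4]$. For $r=0$ and $r=k+1$ we have $\tau_{rv}=1/2$.

We first describe *types* of processors and tasks, of which copies will be taken later. Each processor type $j$ has a layer $y\in\{0,\dots,Y\}$ and a weight $\xi_j$.

- An odd layer $y$ has types $P(y,v)$ of weight $v$, for $0\le v\le D+1$.
- An even layer $y=2r$ has types $P(y,v)$ of weight $v+\tau_{rv}$, for $0\le v\le D$.

Each task type $i$ has two labels $v(i)$ and $\theta_i$, and is *paired* with some processor types.

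- $T(y,v)$, for $0\le y<Y$ and $0\le v\le D$, has labels $v$ and $y+1/2$. It is paired with the three types in layers $y$ and $y+1$ whose weights lie in $[v,v+1]$.
- $T_{\rm in}$ has labels $0$ and $0$, and is paired with all of layer $0$.
- $T_{\rm out}$ has labels $0$ and $Y$, and is paired with all of layer $Y$.

Let $E$ be the set of these pairs (Fig.1).

```
layer 0      o   o   o   o       paired with T_in
            / \ / \ / \ / \
layer 1    *---*---*---*---*
            \ / \ / \ / \ /
layer 2      o   o   o   o       tests the equation
            / \ / \ / \ / \
layer 3    *---*---*---*---*
            \ / \ / \ / \ /
layer 4      o   o   o   o       paired with T_out
```

Fig.1 case of $k=d=1$; each triangle is a task type

We now choose processing times of rank at most two for which rule (2.2) selects exactly $E$. For $\xi\in[0,D+1]$ put

$$
\psi_v(\xi)=(2D+1-2v)\,\xi+v^2+v+1\quad(0\le v\le D),\qquad \psi(\xi)=\min_v\psi_v(\xi).
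$$

Each $\psi_v$ has positive slope and positive intercept. Since $\psi_{v+1}(\xi)-\psi_v(\xi)=2(v+1-\xi)$, we have $\psi_v(\xi)=\psi(\xi)$ exactly when $\xi\in[v,v+1]$.

Next, the functions

$$h^y(\theta)=(\theta-y)^2+Y^2+1-\theta^2$$

are affine in $\theta$ and positive on $[0,Y]$. For a processor type $j$ in layer $y$, put $\lambda_j=\psi(\xi_j)/\psi_0(\xi_j)\in(0,1]$, and define an affine function $h_j$ as follows.

- If $0<y<Y$, then $h_j=h^y$.
- If $y=0$, then $h_j(1/2)=h^0(1/2)$ and $h_j(0)=\lambda_jh^0(0)$.
- If $y=Y$, then $h_j(Y-1/2)=h^Y(Y-1/2)$ and $h_j(Y)=\lambda_jh^Y(Y)$.

In the second case $h_j\ge h^0$ on $[1/2,Y]$. In the third case $h_j\ge h^Y$ on $[0,Y-1/2]$. So every $h_j$ is positive on $[0,Y]$.

**Lemma 1.** *For each task type $i$, the quantity $\Psi_{ij}=h_j(\theta_i)\,\psi_{v(i)}(\xi_j)/\psi(\xi_j)$ is minimized over $j$ exactly at the types paired with $i$.*

**proof of Lemma 1 :** Let $i=T(y,v)$. The value $h^{y'}(y+1/2)$ is smallest exactly for $y'\in\{y,y+1\}$. For $j$ in layer $y'$ we have $h_j(y+1/2)\ge h^{y'}(y+1/2)$, with equality if $y'\in\{y,y+1\}$. The factor $\psi_v(\xi_j)/\psi(\xi_j)$ is at least 1, with equality exactly when $\xi_j\in[v,v+1]$. This proves the claim for $i$.

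Let $i=T_{\rm in}$. In layer $0$ we have $\Psi_{ij}=h^0(0)$ by the choice of $\lambda_j$. In a layer $y>0$ we have $\Psi_{ij}\ge h^y(0)>h^0(0)$. In the same way, for $T_{\rm out}$ the value is $h^Y(Y)$ in layer $Y$ and is larger elsewhere. □

Define an integer matrix $t^\circ$ on the types. It is $0$ outside $E$ and $K$ on $E$, with the following exceptions:

$$
\begin{aligned}
t^\circ(T_{\rm in},P(0,v))&=0 &&(1\le v\le d),\\
t^\circ(T_{\rm in},P(0,d+1))&=-1,\\
t^\circ(T_{\rm out},P(Y,v))&=1 &&(1\le v\le d+1).
\end{aligned} \tag{4.2}
$$

Its row sums $n_i$ and column sums $m_j$ are positive integers. The instance has $n_i$ tasks of type $i$ and $m_j$ processors of type $j$. Hence $n=m\le K|E|=O(kd^2)$. The processing times are

$$
\mu_{ij}=\ell_i\,\frac{h_j(\theta_i)}{\psi(\xi_j)},\qquad\text{where}\quad
\ell_i=\frac1{n_i}\sum_j t^\circ_{ij}\,\frac{\psi(\xi_j)}{h_j(\theta_i)} .
$$

Each $\ell_i$ is positive. Only $T_{\rm in}$ needs a check. For it, $\psi(\xi_j)/h_j(0)=\psi_0(\xi_j)/h^0(0)$ increases with $\xi_j$ on layer $0$, so the term of $P(0,D)$ outweighs the one negative term.

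Since $h_j(\theta)=(1-\theta/Y)h_j(0)+(\theta/Y)h_j(Y)$, the instance is collinear. Every number is obtained from the input by a bounded number of rounds of polynomially long sums and single products or quotients. So the construction is strongly polynomial.

Given a time matrix, add up its entries over all copies of each pair of types. We call the result its *aggregate*.

**Lemma 2.** *We have $C^*\ge1$. The aggregates of the time matrices of length 1 are exactly the nonnegative matrices $t^\circ+\Delta$ such that $\Delta$ vanishes outside $E$ and*

$$
\sum_j\Delta_{ij}=0,\quad \sum_j\xi_j\Delta_{ij}=0\quad\text{for all } i,\qquad \sum_i\Delta_{ij}=0\quad\text{for all } j. \tag{4.3}
$$

**proof of Lemma 2 :** The aggregate $t$ of a time matrix of length at most $C$ satisfies

$$
t\ge0,\qquad \sum_j t_{ij}/\mu_{ij}=n_i,\qquad \sum_j t_{ij}\le n_iC,\qquad \sum_i t_{ij}\le m_jC. \tag{4.4}
$$

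Conversely, a solution of (4.4) gives such a time matrix if each pair of copies receives $t_{ij}/(n_im_j)$.

Let $q_i>0$ be the intercept of $\psi_{v(i)}$ divided by its slope, and put $\eta_i=\min_j(\xi_j+q_i)\mu_{ij}>0$. For fixed $i$, the product $(\xi_j+q_i)\mu_{ij}$ is a fixed positive multiple of $\Psi_{ij}$. By Lemma 1,

$$\eta_i/\mu_{ij}\le \xi_j+q_i,\quad\text{with equality exactly on } E. \tag{4.5}$$

The choice of $\ell_i$ gives $\sum_jt^\circ_{ij}/\mu_{ij}=n_i$. Therefore

$$
S:=\sum_i n_i\eta_i=\sum_{i,j}t^\circ_{ij}(\xi_j+q_i)=\sum_jm_j\xi_j+\sum_in_iq_i .
$$

For any solution of (4.4),

$$
S=\sum_{i,j}t_{ij}\,\eta_i/\mu_{ij}\le\sum_{i,j}t_{ij}(\xi_j+q_i)\le CS .
$$

Thus $C\ge1$. If $C=1$, then $t$ vanishes outside $E$, and its row sums equal $n_i$ because $q_i>0$. Its column sums then equal $m_j$, because $\sum n_i=\sum m_j$.

Finally, let $t$ be any matrix on $E$ with these row and column sums. By (4.5), the equation $\sum_jt_{ij}/\mu_{ij}=n_i$ is equivalent to $\sum_j\xi_jt_{ij}=\sum_j\xi_jt^\circ_{ij}$. This proves both directions. □

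It remains to solve (4.3). A type $P(2r,v)$ is paired with exactly two task types, one above it and one below it in Fig.1. Its column equation says that $\Delta$ takes opposite values on these pairs. Call the upper value $w_{rv}$, and put $w_r=(w_{r0},\dots,w_{rD})$.

Suppose that a triangle has the value $\delta$ on $P(2r,v)$. Its two row equations say that its values on the types of weights $v$ and $v+1$ are $-(1-\tau_{rv})\delta$ and $-\tau_{rv}\delta$.

Let $\Gamma_r$ be the $(D+2)\times(D+1)$ matrix whose column $v$ has $1-\tau_{rv}$ in position $v$, has $\tau_{rv}$ in position $v+1$, and is zero elsewhere. The column equations of layer $2r+1$ read $\Gamma_rw_r=\Gamma_{r+1}w_{r+1}$. Each $\Gamma_r$ is injective and $\Gamma_0=\Gamma_{k+1}$, so $w_{k+1}=w_0$. Write $w_0=z=(z_0,\dots,z_D)$. Then (4.3) is equivalent to

$$
\Gamma_rw_r=\Gamma_0z\quad(0\le r\le k+1),\qquad \sum_v z_v=\sum_v v\,z_v=0, \tag{4.6}
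$$

where the last two equations come from $T_{\rm in}$ and $T_{\rm out}$.

Put $\nu_{rv}=(-1)^v\omega_{rv}$. By (4.1), $\nu_r^{\mathsf T}\Gamma_r=0$, so the range of $\Gamma_r$ is the hyperplane orthogonal to $\nu_r$. Also by (4.1),

$$
\nu_r^{\mathsf T}\Gamma_0z=\tfrac12\sum_v(-1)^v(\omega_{rv}-\omega_{r,v+1})z_v=\tfrac12(Hz)_r .
$$

Hence the equations $\Gamma_rw_r=\Gamma_0z$ are solvable if and only if $Hz=0$.

Now let $t^\circ+\Delta\ge0$. By (4.2) we have $0\le z_v\le1$ for $1\le v\le d$, and $z_{d+1}=1$. So $Hz=0$ says that $(z_1,\dots,z_d)\in Z$. Here $z_v$ is the aggregate entry of the pair $(T_{\rm in},P(0,v))$, which gives the linear map of the theorem.

Conversely, let $(z_1,\dots,z_d)\in Z$ and $z_{d+1}=1$. Put

$$
z_0=-\sum_{v=1}^{D-1}(1-v/D)z_v,\qquad z_D=-\sum_{v=1}^{D-1}(v/D)z_v .
$$

Then (4.6) is solvable, and $f=\Gamma_0z$ satisfies $\|f\|_1\le\|z\|_1\le2D$. From $f=\Gamma_rw_r$ and $\nu_r^{\mathsf T}\Gamma_r=0$ we get

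$$\sum_{v\le l}\nu_{rv}f_v=\nu_{rl}(1-\tau_{rl})\,w_{rl}\qquad(0\le l\le D).$$

Thus $|w_{rl}|\le12\|f\|_1\le K$, and every entry of $\Delta$ is at most $K$ in absolute value. The entries in (4.2) also stay nonnegative, by the choice of $z$. So $t^\circ+\Delta\ge0$, and Lemma 2 completes the proof. □

### 4.2 Proof of Theorem 2

Let $\gamma>0$. Call an instance *$\gamma$-balanced* if $n=m$, and there are a set $E$ of pairs and speeds $s_j=1+\sigma_j\ge\gamma$ such that

$$
\sum_j\sigma_j=0,\qquad 1/\mu_{ij}=s_j\ \text{ on } E,\qquad 1/\mu_{ij}\le s_j-\gamma\ \text{ outside } E .
$$

In particular $\gamma\le1$. For a nonnegative matrix $t$ supported on $E$, define its *residual* by

$$
\rho(t)=\sum_i\Big|\sum_jt_{ij}-1\Big|+\sum_j\Big|\sum_it_{ij}-1\Big|+\sum_i\Big|\sum_j\sigma_jt_{ij}\Big| .
$$

**Lemma 3.** *A $\gamma$-balanced instance has $C^*\ge1$. Its time matrices of length 1 are exactly the nonnegative matrices on $E$ with residual 0. If a time matrix has length at most $1+\epsilon$, its restriction to $E$ has residual at most $(6+\max_js_j)\,n\epsilon/\gamma$.*

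**proof of Lemma 3 :** Let $t$ have length at most $C=1+\epsilon$. Let $l_j$ be its column sums, and let $u$ be its total outside $E$. Adding the equations of (2.1) gives $n\le\sum_js_jl_j-\gamma u$. Since $\sum_js_j=n$,

$$\gamma\Big(\sum_j(C-l_j)+u\Big)\le\sum_js_j(C-l_j)+\gamma u\le n\epsilon .$$

So $\epsilon\ge0$ and $u\le n\epsilon/\gamma$.

The restriction $t'$ has total at least $nC-n\epsilon/\gamma$, and its row and column sums are at most $C$. Hence each of the first two parts of $\rho(t')$ is at most $n\epsilon/\gamma+n\epsilon\le2n\epsilon/\gamma$. Also $\sum_i|\sum_js_jt'_{ij}-1|\le u\max_js_j$. Therefore the third part is at most $(2+\max_js_j)n\epsilon/\gamma$.

For $\epsilon=0$ we get $u=0$ and residual 0. Conversely, residual 0 implies $\sum_js_jt_{ij}=1$ and length 1. □

By Lemma A1 of the Appendix we may replace $Z$ by $X=\{x\ge0\mid Ax=\mathbf 1\}$. Here $A$ has no zero row or column, and has $O(N)$ nonzero entries, all at least 1.

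Let $e=(r,v)$ range over the positions of the nonzero entries, and put $c=c_e=A_{rv}$. Order the positions of each column cyclically, and let $e^+$ be the successor of $e$. A variable will be copied around this cycle, in the manner of the truth-setting component for three-dimensional matching [5].

For each $e$ take the following six processors:

- $F_e$ and $S_e$, of speeds $1+1/(2c)$ and $1-1/(2c)$;
- $F'_e$ and $S'_e$, of speeds $3/2$ and $1/2$;
- $L_e$ and $L'_e$, of speed 1.

For each row $r$ take a processor $M_r$ of speed 1. The tasks are listed below. The last column defines a matrix $t(x)$, and in it $x$ stands for $x_v$.

| task | allowed processors | times in $t(x)$ |
|---|---|---|
| $T^1_e$ | $F_e,\ S_e$ | $1/2,\ \ 1/2$ |
| $T^2_e$ | $F'_e,\ S'_e$ | $1/2,\ \ 1/2$ |
| $T^3_e$ | $F_e,\ S_e,\ M_r$ | $(1-cx)/2,\ \ (1-cx)/2,\ \ cx$ |
| $T^4_e$ | $F'_e,\ S'_e,\ L'_e$ | $(1-x)/2,\ \ (1-x)/2,\ \ x$ |
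| $T^5_e$ | $F'_e,\ S_e,\ L_e$ | $x/2,\ \ cx/2,\ \ 1-(c+1)x/2$ |
| $T^6_e$ | $F_e,\ S'_{e^+},\ L'_e$ | $cx/2,\ \ x/2,\ \ 1-(c+1)x/2$ |
| $T^0_r$ | $L_e,\ L'_e$ for all $e$ in row $r$ | $(c+1)x/2,\ \ (c-1)x/2$ |

With $E$ the set of allowed pairs, this instance is $\frac12$-balanced.

Let $x\in X$. Then $0\le x_v\le c_ex_v\le1$, so $t(x)\ge0$. The column sum of $M_r$ and the row sum of $T^0_r$ both equal $(Ax)_r=1$. The other row and column sums are identically 1, and $\sum_j\sigma_jt_{ij}=0$ for every task. So $t(x)$ has residual 0.

Conversely, let $t$ have residual 0. For $1\le a\le6$, the task $T^a_e$ has one fast and one slow processor, and $2|\sigma_j|t_{ij}$ takes the same value $w^a_e$ on both. The columns of $F_e$, $S_e$, $F'_e$ and $S'_{e^+}$ give

$$
\begin{aligned}
w^1_e+w^3_e+w^6_e&=1/c, & w^1_e+w^3_e+w^5_e&=1/c,\\
w^2_e+w^4_e+w^5_e&=1, & w^2_{e^+}+w^4_{e^+}+w^6_e&=1 .
\end{aligned}
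$$

Hence $w^5_e=w^6_e=w^5_{e^+}$. Call this common value $x_v/2$; it is nonnegative.

The rows of $T^1_e$ and $T^2_e$ give $w^1_e=1/(2c)$ and $w^2_e=1/2$. This determines $w^3_e$ and $w^4_e$. The rows of $T^3_e,\dots,T^6_e$ then determine their times on the processors of speed 1. The columns of $L_e$ and $L'_e$ determine the times of $T^0_r$. All these values are those in the table, so $t=t(x)$. The column of $M_r$ now gives $(Ax)_r=1$.

By Lemma 3, $x\mapsto t(x)$ is an affine bijection from $X$ onto the set of time matrices of length 1. Its inverse is given by $x_v=2\,t(T^5_e,F'_e)$.

Only $T^0_r$ and $M_r$ can have more than three partners. Let $T$ be a task with more than three allowed processors, all of speed 1, and let $P,P'$ be two of them. Add a processor $P^*$ of speed 1 and a task $T^*$ allowed on $P,P',P^*$. Allow $T$ on $P^*$ instead of $P$ and $P'$. At residual 0, the row of $T^*$ and the column of $P^*$ give

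$$t(T,P^*)=1-t(T^*,P^*)=t(T^*,P)+t(T^*,P').$$

So returning the last two times to $T$ is an affine bijection onto the former set of solutions.

A processor of speed 1 with more than three tasks is treated by the same operation with the roles of tasks and processors exchanged. This moves time only between processors of speed 1.

Each operation keeps the instance balanced, lowers one excessive number of partners by one, and creates no new excess. After $O(N)$ operations the instance is subcubic uniform. □

### 4.3 Proof of Theorem 3

An algorithm for (a) gives one for (b) by section 2, and an algorithm for (b) solves (c) and (d). By Theorem 1 or 2, an algorithm for (c) or (d) decides whether any given set $Z$ is empty. We recall the standard steps which lead from this to (a).

By duality, it suffices to find a solution of a system $Bz=b,\ z\ge0$. It even suffices to decide solvability. Indeed, delete variables one at a time as long as the system stays solvable. The remaining columns are then linearly independent, and Gaussian elimination, which is strongly polynomial [9], finds the solution.

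For rational input, clear the denominators and put

$$R=\prod_r\Big(1+|b_r|+\sum_v|B_{rv}|\Big).$$

This number has polynomial bit length. By Cramer's rule every basic feasible solution lies in $[0,R]^d$. So one test of the set $Z$ for $(RB,b)$ decides solvability.

In the real model, put $H=(-b\ \ B)$. We ask whether $Hy=0,\ y\ge0$ has a solution with $y_0>0$. Adding the equation $\sum_vy_v=1$ gives a set of the form $Z$. If it is empty, the answer is no. Otherwise, by deleting variables as above, find a minimal support $J$ of one of its points $y^\circ$. If $0\in J$, the answer is yes.

If $0\notin J$, the sign conditions on the variables in $J$ may be dropped, since adding a large multiple of $y^\circ$ restores them. Eliminate these variables from $Hy=0$. This leaves a question of the same form with fewer variables. In all, $O(d^2)$ tests suffice. □

### 4.4 Proof of Theorem 4

Choose the unit of time so that $p_2=1$. Put $\sigma^+=1/p_1-1$ and $\sigma^-=1-1/p_3$. Fix positive integers $f$ and $g$ with $f\sigma^+=g\sigma^-$. Let $A$ be the zero-one matrix of Lemma A2, and define $e=(r,v)$ and $e^+$ as in section 4.2.

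For each $e$ take a group $F_e$ of $f$ fast processors of speed $1/p_1$, a group $S_e$ of $g$ slow processors of speed $1/p_3$, and a processor $L_e$ of speed 1. For each row take a processor $M_r$ of speed 1. The tasks and the set $E$ are as follows.

| task | paired processors |
|---|---|
| $f+g-1$ copies of $T^1_e$ | $F_e\cup S_e$ |
| $T^2_e$ | $F_e\cup S_e\cup\{M_r\}$ |
| $T^3_e$ | $F_e\cup S_{e^+}\cup\{L_e\}$ |
| $T^0_r$ | $L_e$ for all $e$ in row $r$ |

Put $\mu_{ij}=1/s_j$ on $E$ and $\mu_{ij}=p_4$ elsewhere. The instance has the stated size, and it is $\gamma$-balanced with $\gamma=1/p_3-1/p_4$. So $C^*\ge1$. For a task $T$, let $\zeta(T)$ denote its total time on the fast and slow processors paired with it.

Let $Ax=\mathbf 1$ and $x\ge0$, so that $x\le\mathbf 1$. Take

$$\zeta(T^1_e)=1,\qquad \zeta(T^2_e)=1-x_v,\qquad \zeta(T^3_e)=x_v,$$

and divide each of these amounts equally among the $f+g$ processors concerned. Give $T^2_e$ time $x_v$ on $M_r$. On $L_e$, give time $1-x_v$ to $T^3_e$ and time $x_v$ to $T^0_r$. This matrix has residual 0. Hence $Z\ne\emptyset$ implies $C^*=1$.

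Conversely, take a time matrix of length at most $1+\epsilon$. By Lemma 3 its restriction to $E$ has residual $\rho=O(n\epsilon)$. If a task has time $t^+$ on fast processors and $t^-$ on slow ones in this restriction, then $|\sigma^+t^+-\sigma^-t^-|\le\rho$. Therefore

$$t^+=\frac{f}{f+g}\,\zeta+O(\rho),\qquad t^-=\frac{g}{f+g}\,\zeta+O(\rho).$$

Each copy of $T^1_e$ has $\zeta=1+O(\rho)$. Adding the column sums over $F_e$, and over $S_{e^+}$, gives

$$
\zeta(T^2_e)+\zeta(T^3_e)=1+O(\rho),\qquad \zeta(T^2_{e^+})+\zeta(T^3_e)=1+O(\rho).
$$

So $\zeta(T^3_{e^+})=\zeta(T^3_e)+O(\rho)$.

Let $x_v\ge0$ be $\zeta(T^3_e)$ for one chosen position $e$ of column $v$. For every position $e$ of this column, the time of $T^2_e$ on $M_r$ is then

$$1-\zeta(T^2_e)+O(\rho)=x_v+O(n\rho).$$

The column sums of the $M_r$ give $\|Ax-\mathbf 1\|_\infty=O(n^2\rho)=O(n^3\epsilon)$. Lemma A2 now yields (ii), and the case $\epsilon=0$ completes (i). □

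### 4.5 Proof of Theorem 5

Let $c_i$ be the largest value in row $i$. Choose $0<a_i<b_i<c_i$ so that the other values of the row are among $a_i$ and $b_i$. Let $A_i$ and $B_i$ be the sets, possibly empty, of processors with these two values. If $C<a_i$ for some $i$, the answer is no. Otherwise put

$$
Q_i=\{(u,v,w)\ge0\mid u+v+w=1,\ \ a_iu+b_iv+c_iw\le C\}.
$$

When $c_i=\infty$ we require $w=0$ and read $c_iw$ as 0.

We claim that $C^*\le C$ if and only if there are $(u_i,v_i,w_i)\in Q_i$ and fractions $x_{ij}\ge0$, for $j\in A_i\cup B_i$, such that

$$
\sum_{j\in A_i}x_{ij}=u_i,\qquad \sum_{j\in B_i}x_{ij}=v_i,\qquad \sum_{i:\,j\in A_i\cup B_i}\mu_{ij}x_{ij}\le C, \tag{4.7}
$$

$$
\sum_i(a_iu_i+b_iv_i+c_iw_i)\le mC. \tag{4.8}
$$

A time matrix of length at most $C$ gives such a solution through $x_{ij}=t_{ij}/\mu_{ij}$. Conversely, (4.8) says that the processor time left over in (4.7) is at least $\sum_ic_iw_i$. Give $c_iw_i$ of it to $T_i$, on any processors. Since $\mu_{ij}\le c_i$, this completes at least the fraction $w_i$ of the task. The total time of $T_i$ is at most $C$ by the definition of $Q_i$. Removing any surplus work proves the claim.

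Next we examine the vertices of $Q_i$, of which there are at most four.

- If $C\ge b_i$, every vertex has $u=0$ or $v=0$. Put $u^\circ_i=0$.
- If $a_i\le C<b_i$, put $u^\circ_i=(b_i-C)/(b_i-a_i)$. Every vertex other than $(u_i^\circ,1-u^\circ_i,0)$ has $v=0$.

In both cases, each vertex $(u^l,v^l,w^l)$ has $u^l=u_i^\circ$ or $v^l=0$. Write the point of $Q_i$ as a convex combination of the vertices, with coefficients $\lambda_{il}\ge0$. The equations for task $i$ become

$$
\sum_l\lambda_{il}=1,\qquad
\sum_{j\in A_i}x_{ij}-\sum_l(u^l-u_i^\circ)\lambda_{il}=u_i^\circ,\qquad
\sum_{j\in B_i}x_{ij}-\sum_lv^l\lambda_{il}=0 .
$$

Add slack variables to the inequalities of (4.7). Every variable now occurs in at most two equations. It remains to minimize the left side of (4.8), which is linear in $\lambda$, and to compare the minimum with $mC$.

Dadush et al. [2] proved that a program $\min\{c^{\mathsf T}x\mid Ax=b,\ x\ge0\}$ with at most two nonzero entries in each column of $A$ is solvable in strongly polynomial time. This completes the proof. □

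## 5. Application of Theorems

The instances of Theorem 2 are easy under both of the neighboring scheduling rules. Without preemption, a deadline $C$ is tested by a bipartite matching in which $P_j$ accepts $\lfloor s_jC\rfloor$ tasks. In the relaxed problem of [14], it is tested by an ordinary maximum flow in which $P_j$ has capacity $s_jC$. Only the rule between these two expresses all of linear programming.

Theorem 4 also limits what can be expected of fast approximate methods.

**Corollary 1.** *Fix $V$ as in Theorem 4 and $\beta\ge1$. Consider the instances over $V$ with $n=m$ and $O(n)$ entries other than $p_4$. Suppose that for these a time matrix of length at most $(1+\epsilon)C^*$ can be found in time $n^\beta\,\mathrm{polylog}(n/\epsilon)$. Let $B$ and $b$ have integer entries bounded by $U$, and let $Bz=b$ have a solution in $[0,R]^d$ for a given positive integer $R$. Then, for $0<\delta<1$, a point $z\in[0,R]^d$ with $\|Bz-b\|_\infty\le\delta$ can be found in time $N^\beta\,\mathrm{polylog}(NUR/\delta)$.*

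**proof :** Apply Theorem 4 to $(RB,b)$ with $\epsilon=\delta/(NUR)^{O(1)}$, and multiply the resulting point by $R$. □

Inequalities, including a bound on an objective function, are covered by slack variables. For sparse programs with two nonzero entries per column, the exponent $3/2$ is attained [11]. The same exponent for preemptive scheduling with four processing times would extend it to all bounded linear feasibility problems.

**Corollary 2.** *For each $V$ as in Theorem 4, the deadline problem with all $\mu_{ij}\in V$ is P-complete under logarithmic space reductions.*

**proof :** The problem is in P by (2.1). For hardness we use the usual linear encoding of the circuit value problem [8]. Fix the inputs of a NAND circuit, and fix its output to 1. For a gate with inputs $u,v$ and output $w$, impose

$$w+u-s_1=1,\qquad w+v-s_2=1,\qquad w+u+v+s_3=2,$$

with new variables $s_1,s_2,s_3$ and with all variables in $[0,1]$. By induction on the gates, each $w$ is forced to its Boolean value. So the system is solvable exactly when the circuit outputs 1. Here $U=2$, and the constructions of Lemma A2 and section 4.4 need only counters of logarithmic length. □

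## 6. Conclusion

The optimum of the relaxed problem is described by one division of the simplex, and special algorithms can exploit this. We have shown that forbidding simultaneous processing makes the problem as hard as linear programming. For strongly polynomial tests of a deadline, the change occurs when the images of the tasks spread from a point to a segment, and when the number of distinct times per task rises from three to four.

These results are reductions, and they do not decide whether linear programming has a strongly polynomial algorithm. Two smaller questions also remain. One is whether $C^*$ itself can be computed in strongly polynomial time under the hypothesis of Theorem 5. The other is whether the size in Theorem 1 can be made linear in $N$.

## Appendix

We prove the two normal forms used in section 4. Both are of a standard kind. The binary expansion in the second follows the idea used in [3,4,10,16].

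**Lemma A1.** *From real $B$ and $b$ one can compute in strongly polynomial time, with $O(N)$ operations, a matrix $A$ with no zero row or column and with $O(N)$ nonzero entries, all at least 1, such that $\{x\ge0\mid Ax=\mathbf 1\}$ is affinely isomorphic to $Z$. Each $z_v$ is a positive multiple of one coordinate of $x$.*

**proof of Lemma A1 :** Use nonnegative variables $z_v$, $\bar z_v$ and $u$, with $u=1$ and $z_v+\bar z_v=1$. Put $\beta_r=b_r+\sum_{v:B_{rv}<0}|B_{rv}|$. Then equation $r$ of $Bz=b$ is equivalent to

$$
\sum_{v:B_{rv}>0}B_{rv}z_v+\sum_{v:B_{rv}<0}|B_{rv}|\,\bar z_v+(1+|\beta_r|-\beta_r)\,u=1+|\beta_r| .
$$

Divide it by its right side. Then divide each column of the whole system by its least nonzero entry, and rescale the variable accordingly. □

**Lemma A2.** *Let $B$ and $b$ have integer entries bounded by $U\ge1$. In time $N\,\mathrm{polylog}(NU)$ one can compute a zero-one matrix $A$ with no zero row or column and with $O(N\log(NU))$ nonzero entries, with the following properties. If $Z\ne\emptyset$, then $Ax=\mathbf 1$ has a nonnegative solution. From any $x\ge0$ with $\|Ax-\mathbf 1\|_\infty\le\delta$ one reads off $z\in[0,1]^d$ with $\|Bz-b\|_\infty\le28N^2U^2\delta$.*

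**proof of Lemma A2 :** Put $H=(-b\ \ B)$ and $z_0=1$. Let $\kappa$ be the least integer with $2^\kappa>(d+1)U$, so that $2^\kappa\le2NU$. For $0\le v\le d$ and $0\le l\le\kappa$, take nonnegative variables $y_{vl}$, $y'_{vl}$ and $\bar y_{vl}$, and impose

$$
y_{00}=1,\qquad y_{vl}+\bar y_{vl}=1,\qquad y'_{vl}+\bar y_{vl}=1,\qquad y_{vl}+y'_{vl}+\bar y_{v,l-1}=1\quad(l\ge1).
$$

These equations force $y_{vl}=2^{-l}y_{v0}$.

Let $\Sigma_r^+$ be the sum of $y_{v,\kappa-l}$ over all $(v,l)$ such that $H_{rv}>0$ and $2^l$ occurs in the binary expansion of $|H_{rv}|$. Define $\Sigma^-_r$ in the same way from the negative entries. With a new variable $q_r\ge0$, impose

$$\Sigma_r^++q_r=1,\qquad \Sigma_r^-+q_r=1 .$$

If $z\in Z$, take $y_{v0}=z_v$. Then $\Sigma_r^+=\Sigma_r^-\le1$, so the system has a nonnegative solution.

Now suppose that every equation holds within $\delta$. Then $|y_{vl}-y'_{vl}|\le2\delta$ and $|y_{vl}+y'_{vl}-y_{v,l-1}|\le2\delta$. Hence $|y_{vl}-y_{v,l-1}/2|\le2\delta$, and induction on $l$ gives $|y_{vl}-2^{-l}y_{v0}|\le4\delta$.

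Put $z_v=\min(1,y_{v0})$ for $v\ge1$. Then $|y_{vl}-2^{-l}z_v|\le5\delta$ for all $v\ge0$. The sums $\Sigma^+_r$ and $\Sigma^-_r$ differ by at most $2\delta$, and together they have fewer than $2^\kappa$ terms. Therefore

$$|(Hz)_r|\le2^\kappa(2+5\cdot2^\kappa)\,\delta\le28N^2U^2\delta. \qquad\square$$

## References

[1] Bhaskara, A., Krishnaswamy, R., Talwar, K., and Wieder, U.: Minimum Makespan Scheduling with Low Rank Processing Times. *Proc. 24th ACM-SIAM Symposium on Discrete Algorithms* (2013), 937–947.

[2] Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A.: A Strongly Polynomial Algorithm for Linear Programs with At Most Two Nonzero Entries per Row or Column. *Proc. 56th ACM Symposium on Theory of Computing* (2024).

[3] De Loera, J. A., and Onn, S.: All Linear and Integer Programs Are Slim 3-Way Transportation Programs. *SIAM J. Optim.* Vol.17 (2006), 806–821.

[4] Ding, M., Kyng, R., and Zhang, P.: Two-Commodity Flow Is Equivalent to Linear Programming under Nearly-Linear Time Reductions. *Proc. 49th International Colloquium on Automata, Languages, and Programming* (2022).

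[5] Garey, M. R., and Johnson, D. S.: *Computers and Intractability.* Freeman, San Francisco, 1979.

[6] Gonzalez, T., Lawler, E. L., and Sahni, S.: Optimal Preemptive Scheduling of Two Unrelated Processors. *ORSA J. Comput.* Vol.2 (1990), 219–224.

[7] Gonzalez, T., and Sahni, S.: Preemptive Scheduling of Uniform Processor Systems. *J.ACM* Vol.25 (1978), 92–101.

[8] Greenlaw, R., Hoover, H. J., and Ruzzo, W. L.: *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, New York, 1995.

[9] Grötschel, M., Lovász, L., and Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

[10] Itai, A.: Two-Commodity Flow. *J.ACM* Vol.25 (1978), 596–611.

[11] Jiang, S., Kapralov, M., Li, L., and Sidford, A.: Generalized Flow in Nearly-linear Time on Moderately Dense Graphs. arXiv:2510.17740 (2025).

[12] Lawler, E. L., and Labetoulle, J.: On Preemptive Scheduling of Unrelated Parallel Processors by Linear Programming. *J.ACM* Vol.25 (1978), 612–619.

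[13] McNaughton, R.: Scheduling with Deadlines and Loss Functions. *Management Sci.* Vol.6 (1959), 1–12.

[14] Numata, K.: Property of the Optimum Relaxed Solution for Problem to Schedule Independent Tasks on Unrelated Processors. *Journal of the Operations Research Society of Japan* Vol.32, No.2 (1989).

[15] Olver, N., and Végh, L. A.: A Simpler and Faster Strongly Polynomial Algorithm for Generalized Flow Maximization. *J.ACM* Vol.67, No.2 (2020).

[16] Průša, D., and Werner, T.: Solving LP Relaxations of Some NP-Hard Problems Is As Hard As Solving Any Linear Program. *SIAM J. Optim.* Vol.29 (2019), 1745–1771.

[17] Smale, S.: Mathematical Problems for the Next Century. *Math. Intelligencer* Vol.20, No.2 (1998), 7–15.

[18] Tardos, É.: A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs. *Oper. Res.* Vol.34 (1986), 250–256.

[19] Végh, L. A.: A Strongly Polynomial Algorithm for Generalized Flow Maximization. *Math. Oper. Res.* Vol.42 (2017), 179–211.
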